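# Exact Limits of Online Client Selection under Long-Term Per-Client Accuracy Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedL (Su et al., ICPP 2022) selects federated learning clients online, subject to one long-term accuracy constraint per client. Its regret is measured against decisions that are feasible in every epoch. We ask how well an algorithm can do against the best fixed fractional selection that is feasible only on average. We study the linear core of FedL's problem: $n$ out of $M$ always-available clients are chosen for $T$ epochs, latencies lie in $[0,1]$ and are summed, rents are equal, the iteration count is fixed, and the global-loss constraint is inactive. All clients' inputs are revealed after each epoch.

Suppose that $n$ reserve clients are exempt from the accuracy constraints, and that the algorithm's tolerance is multiplied by $\alpha\ge 1/2$. Then the optimal regret under sublinear fit, in the worst case over $M$ and the tolerance, is asymptotically $nT/(1+e^{4\alpha-2})$. With no relaxation, this is $nT/(1+e^2)$. Without reserve clients, sublinear fit itself requires a relaxation. For $n\ge4$, the factor $2\sqrt n/(\sqrt n+1)$ suffices. It is optimal when $n$ is a perfect square, and within $n^{-3/2}$ of optimal otherwise. Our algorithms use no lookahead, while our lower bounds hold even when the current input is known.

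**KEYWORDS:** federated learning, client selection, long-term constraints, minimax regret

## 1 INTRODUCTION

A federated learning (FL) server prefers fast clients, but it cannot lean too heavily on clients whose local solutions are inaccurate. Su et al. [1] model this tension with a quorum of $n$ participants per epoch and one long-term accuracy constraint per client. They bound the latency regret of their algorithm, FedL, and its accumulated constraint violation, called *fit*.

The comparator in that analysis obeys the constraints in each epoch. A long-term constraint permits more, since an accurate period can pay for an inaccurate one. It is therefore natural to compete with the best fixed selection that is feasible over the whole horizon. This raises three challenges.

*First*, the server must ration each client's allowance without knowing how long the client will stay fast. *Second*, there are as many constraints as clients, and general methods lose a factor that grows with this number. *Third*, the quorum may force the server to use clients that it would rather save.

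Existing work shows that sublinear regret and sublinear fit are incompatible in general against such a comparator [2], and gives logarithmic approximations [3–5]. These results do not determine what is achievable in client selection. For the linear core of FedL's problem, defined in Sec. 3, our contributions are as follows.

- **The exact trade-off with reserve clients.** For a relaxation factor $\alpha\ge1/2$, put
$$\varepsilon(\alpha)=\frac1{1+e^{4\alpha-2}}.$$
A projected-gradient algorithm has zero fit and regret $\varepsilon(\alpha)nT+O(\sqrt T)$, however quickly the inputs vary (Theorem 1).
- **A matching lower bound.** For $M\ge 3n$ and a suitable tolerance, sublinear fit forces regret at least $(\varepsilon(\alpha)-\frac1{M-n})nT-o(T)$ (Theorem 2). By comparison, FedL's per-epoch benchmark can itself lose $nT/(4\alpha)$ (Proposition 1).
- **The price of a quorum without reserve clients.** For $n\ge4$, sublinear fit is achievable with the factor $\alpha_n=2\sqrt n/(\sqrt n+1)$ whenever a feasible fixed selection exists. This factor is optimal for square $n$, and within $n^{-3/2}$ of optimal otherwise (Theorems 3 and 4).

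**Roadmap.** Sec. 2 discusses earlier work and Sec. 3 gives the model. The algorithms are in Sec. 4 and their analysis is in Sec. 5. Sec. 6 evaluates the bounds, and Sec. 7 concludes.

## 2 RELATED WORK

**Learning with Long-Term Constraints.** Mannor et al. [2] prove that the best fixed action satisfying an average constraint is unattainable in general, and they attain a convexified relaxation of it. Later work restricts the comparator to be feasible on short windows [6] or to follow a spending plan [7]. For adversarial bandits with $d$ knapsacks, Immorlica et al. [3] obtain competitive ratio $O(d\log T)$, which Kesselheim and Singla [4] improve to $O(\log d\log T)$. The closest result to Theorem 1 is that of Sarkar et al. [5]. They use an exponential potential to obtain $O(\sqrt T)$ regret with consumption $O(\log T)$ times the budget, plus a sublinear term.

**Learning with Global Costs.** Even-Dar et al. [8] show that the maximum cumulative load of the best fixed distribution over machines can be matched up to $o(T)$. Liu et al. [9] give an efficient algorithm with error $O(\sqrt{T\log M})$. In our terms, no relaxation is needed when $n=1$. For general vector costs with $M$ coordinates, the optimal ratio is $\Theta(\log M)$ [4].

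**Comparison with Related Work.** The results in [2–5] cover more general constraints. We exploit the fact that each client consumes only its own allowance, and obtain exact constants that do not grow with $M$ or $T$. To our knowledge, neither $\varepsilon(\alpha)$ nor $\alpha_n$ was previously known.

Several tools are borrowed. Algorithm 1 combines online gradient descent [10] with a potential, as in [5]. Lemma 3 adapts the response-based approachability of Bernstein and Shimkin [11]. The shrinking sets in Theorem 2 follow a classical pattern from online matching [12]. The new ingredients are the potential in Lemma 1, the instance that matches it, and the allocation rule in Algorithm 2.

## 3 SYSTEM MODEL AND PROBLEM FORMULATION

### 3.1 System Model

**System Overview.** There are $M>n$ clients. In epoch $t$, client $k$ has latency $\tau_{t,k}\in[0,1]$ and local accuracy parameter $\eta_{t,k}\in[0,1]$, where smaller is better. The input is fixed in advance, and $(\tau_t,\eta_t)$ is revealed in full after epoch $t$. An algorithm with *1-lookahead* sees it before deciding instead.

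**Relation to FedL.** Problem $P_2$ of [1] has objective $\sum_t\rho_t\,\tau_t\cdot x_t$, where $\rho_t$ controls the iteration count. Its local accuracy constraints are
$$\sum_t(\eta_{t,k}x_{t,k}\rho_t-\rho_t+1)\le0\qquad\text{for every }k.$$
Here we read the accuracy in the $k$-th constraint as that of client $k$, in line with constraint (3c) of [1].

We fix $\rho_t=\rho>1$, so that the objective and these constraints are linear, and divide them by $\rho$. We call $a=1-1/\rho$ the *tolerance*. All clients are available, and the global-loss constraint is inactive. Rents are equal, so the budget determines a known horizon $T$. Exactly $n$ clients are chosen, since extra participants reduce neither latency nor violation.

**Table 1: Summary of Notations**

| Symbol | Meaning |
|---|---|
| $\mathcal X$ | $\{x\in[0,1]^M:\sum_kx_k=n\}$ |
| $\tilde x_t,\ x_t$ | fractional and integer selections in $\mathcal X$ |
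| $Q=aT$ | allowance of each client |
| $y_k=\sum_t\eta_{t,k}x_{t,k}$ | load of client $k$ |
| $\alpha$ | factor multiplying the algorithm's allowance |

### 3.2 Problem Formulation

The fixed selections that satisfy the long-term constraints form the set
$$\mathcal W=\Big\{w\in\mathcal X:\ w_k\sum_t\eta_{t,k}\le Q\text{ for all }k\Big\}.$$
For inputs with $\mathcal W\neq\emptyset$, define
$$Reg=\mathbb E\sum_t\tau_t\cdot x_t-\min_{w\in\mathcal W}\sum_t\tau_t\cdot w,\qquad Fit_\alpha=\big\|[\mathbb E y-\alpha Q\mathbf 1]^+\big\|_2 .$$
At $\alpha=1$, the latter is the fit of [1] for these constraints, divided by $\rho$. Asymptotic notation in $T$ treats $M,n,a,\alpha$ as fixed.

Some results use the following assumption.

**Assumption R.** There are $n$ known *reserve* clients with $\eta_{t,k}=0$ for all $t$.

It holds, for example, if a seat may be left empty at the maximal latency charge of $1$.

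## 4 CLIENT SELECTION ALGORITHMS

### 4.1 Algorithmic Overview

Both algorithms compute fractional selections. Algorithm 1 controls latency by charging a price for each client's allowance. Algorithm 2 ignores latency and keeps the quorum filled when there is no reserve.

### 4.2 Online Learning Algorithm

Fix $\alpha\ge1/2$, write $\varepsilon=\varepsilon(\alpha)$, and let
$$\psi(u)=\begin{cases}4\varepsilon u,&0\le u\le1/2,\\ \varepsilon+\varepsilon e^{4u-2},&u\ge1/2.\end{cases}$$
Then $\psi(0)=0$, $\psi(\alpha)=1$, and $0<\psi'\le4$ on $[0,\alpha]$. Put $G=\sqrt M+4\sqrt n/a$ and $\beta=\sqrt{2n/T}/G$.

**Algorithm 1 (Priced Selection).** Start with any $\tilde x_1\in\mathcal X$ and with $u_{0,k}=0$. In epoch $t$:

1. Use $\tilde x_t$, then observe $\tau_t$ and $\eta_t$.
2. Set $u_{t,k}=u_{t-1,k}+\eta_{t,k}\tilde x_{t,k}/Q$.
3. Set the price $\pi_{t,k}=T\big(\psi(u_{t,k})-\psi(u_{t-1,k})\big)$.
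4. Permanently retire every client with $u_{t,k}>\alpha-1/Q$.
5. Let $\tilde x_{t+1}$ be the Euclidean projection of $\tilde x_t-\beta(\tau_t+\pi_t)$ onto $\{x\in\mathcal X:x_k=0\text{ for all retired }k\}$.

### 4.3 Online Quorum Algorithm

We state this algorithm with 1-lookahead, on rescaled accuracy vectors $r_t\in\mathbb R_+^M$. Lemma 3 will remove the lookahead. Set
$$p=\frac{\sqrt n}{\sqrt n+1},\quad q=1-p,\quad\gamma=pq,\quad\kappa=\frac\gamma n,\quad H=1-\gamma+\kappa.$$
Thus $\alpha_n=2p$.

Treat epoch $t$ as the time interval $[t-1,t)$, on which $r(s)=r_t$. The algorithm computes $z(s)\in\mathcal X$ and outputs its average $z_t$ over the interval. It tracks
$$L_k(s)=\int_0^s r_k,\qquad Y_k(s)=\int_0^s r_kz_k,$$
and a clock $\omega(s)=\int_0^s\lambda$, whose speed $\lambda\ge0$ it chooses.

Client $k$ is *light* while $L_k<1$ and *heavy* afterwards. If it turns heavy at clock value $\omega_k<H$, record its remaining room $R_k=\alpha_n-Y_k$ at that moment, and put $\sigma_k=R_k/(H-\omega_k)$.

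**Algorithm 2 (Quorum Allocation).**

1. While $\omega<H$: if at least $n$ clients have $r_k=0$, select $n$ of them and set $\lambda=0$. Otherwise choose $\lambda>0$ so that the following shares sum to $n$:
$$z_k=\begin{cases}1,&r_k=0,\\ [1-\kappa r_k/\lambda]^+,&r_k>0,\ k\text{ light},\\ \min\{1,\sigma_k\lambda/r_k\},&r_k>0,\ k\text{ heavy}.\end{cases}$$
2. Once $\omega=H$, stop the clock. From then on, select the first $n$ clients with $Y_k<\alpha_n$. If there are fewer than $n$, declare failure and continue arbitrarily.

For $n\ge4$ we have $R_k\ge\alpha_n-1>0$. The sum in Step 1 is then continuous in $\lambda$, is below $n$ near zero, and tends to $M>n$. Hence a suitable $\lambda$ exists. The shares need recomputing only at epoch boundaries and at the at most $2M+1$ times when a client or the clock changes status.

### 4.4 Online Rounding

Given $\tilde x_t\in\mathcal X$, dependent rounding [13] returns exactly $n$ clients with $\mathbb Ex_t=\tilde x_t$. We apply it in each epoch. By linearity, $Reg$ and $Fit_\alpha$ equal their fractional values.

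## 5 THEORETICAL ANALYSIS

*First*, Lemma 1 and Theorem 1 analyze Algorithm 1. *Second*, Theorem 2 shows that its leading constant is optimal. *Third*, Theorems 3 and 4 treat the problem without reserve clients.

### 5.1 The Regret–Fit Trade-off

**Lemma 1.** For every $w\in\mathcal W$ and every client $k$, Algorithm 1 satisfies
$$\sum_t\pi_{t,k}\tilde x_{t,k}\ge Tw_k\big(\psi(u_{T,k})-\varepsilon\big).$$

*Proof.* Let $S(u)=\int_0^u\sqrt{\psi'}$. It equals $2\sqrt\varepsilon\,u$ for $u\le1/2$ and $\sqrt\varepsilon\,e^{2u-1}$ for $u\ge1/2$. On these two ranges, $S^2-\psi+\varepsilon$ equals $\varepsilon(2u-1)^2$ and $0$, respectively. Thus $S^2\ge\psi-\varepsilon$.

The Cauchy–Schwarz inequality on $[u_{t-1,k},u_{t,k}]$ gives
$$S(u_{t,k})-S(u_{t-1,k})\le\sqrt{\frac{\pi_{t,k}\tilde x_{t,k}}T\cdot\frac{\eta_{t,k}}Q}.$$
Summing over $t$ and applying Cauchy–Schwarz again,
$$S(u_{T,k})^2\le\Big(\frac1T\sum_t\pi_{t,k}\tilde x_{t,k}\Big)\Big(\frac1Q\sum_t\eta_{t,k}\Big).$$
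Multiply by $Tw_k$ and use $w_k\sum_t\eta_{t,k}\le Q$. □

**Theorem 1.** Let $\alpha\ge1/2$ and $aT\ge2$. Under Assumption R, Algorithm 1 has $Fit_\alpha=0$ and
$$Reg\le\varepsilon(\alpha)\,nT+G\sqrt{2nT}+\frac{4n}a .$$

*Proof.* An epoch raises $u_{t,k}$ by at most $1/Q$, so retirement keeps $u_{t,k}\le\alpha$. This gives $Fit_\alpha=0$. Reserve clients never retire, so the projection is always defined. Also $0\le\pi_{t,k}\le4\tilde x_{t,k}/a$, which gives $\|\tau_t+\pi_t\|\le G$.

Fix $w\in\mathcal W$, and let $D$ be the final set of retired clients. Form $w'$ by moving the mass of $w$ on $D$ to the reserve clients. This is possible because their total capacity is $n$. The point $w'$ lies in every set used in Step 5, so
$$\|\tilde x_{t+1}-w'\|^2\le\|\tilde x_t-w'\|^2-2\beta(\tau_t+\pi_t)\cdot(\tilde x_t-w')+\beta^2G^2.$$
Since $\|\tilde x_1-w'\|^2\le2n$, summation yields
$$\sum_t(\tau_t+\pi_t)\cdot\tilde x_t\le\sum_t(\tau_t+\pi_t)\cdot w'+G\sqrt{2nT}.\tag{1}$$

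Reserve clients have price $0$ and latency at most $1$. Therefore
$$\sum_t(\tau_t+\pi_t)\cdot w'\le\sum_t\tau_t\cdot w+T\sum_{k\in D}w_k+T\sum_{k\notin D}w_k\psi(u_{T,k}).$$
For $k\in D$, we have $1=\psi(\alpha)\le\psi(u_{T,k})+4/Q$. Hence
$$\sum_t(\tau_t+\pi_t)\cdot w'\le\sum_t\tau_t\cdot w+T\sum_kw_k\psi(u_{T,k})+\frac{4n}a.\tag{2}$$

By Lemma 1, $\sum_t\pi_t\cdot\tilde x_t\ge T\sum_kw_k\psi(u_{T,k})-\varepsilon nT$. Combining this with (1) and (2) proves the bound. □

The proof also covers fixed unequal rents $c_k\ge0$ and a budget $C$, provided the reserve clients are free. One intersects $\mathcal X$ with $\{x:c\cdot x\le C/T\}$, and the budget then holds in expectation.

**Theorem 2.** Let $\alpha\ge1/2$, $K\ge2n$ and $M=n+K$. There is a tolerance $a$, depending only on $\alpha,n,K$, with the following property. For every $T$ and every randomized algorithm, even with 1-lookahead, some input satisfying Assumption R gives
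$$Reg+2K\cdot Fit_\alpha\ge\Big(\varepsilon(\alpha)-\frac1K\Big)nT-n .$$
This input changes at most $K$ times.

*Proof.* See Appendix A. □

Letting $T\to\infty$ and then $K\to\infty$ gives the exact trade-off.

**Corollary 1.** Fix $n\ge1$ and $\alpha\ge1/2$, and impose Assumption R. The least $c$ such that $Reg\le cnT+o(T)$ and $Fit_\alpha=o(T)$ can be guaranteed together, for every $M$ and $a$, is $c=\varepsilon(\alpha)$.

We next compare this with the benchmark of [1]. The *per-epoch optimum* minimizes $\tau_t\cdot x$ over $x\in\mathcal X$, subject to $\eta_{t,k}x_k\le\alpha a$ for all $k$.

**Proposition 1.** Let $\alpha\ge1/2$. Under Assumption R, the per-epoch optimum has $Reg\le nT/(4\alpha)$. Equality holds on some input whenever $2\alpha a<1$ and $T/(2\alpha)$ is an integer.

*Proof.* Given $w\in\mathcal W$, cap each $w_k$ at $\alpha a/\eta_{t,k}$ and move the excess to the reserve. By the AM–GM inequality, the excess of client $k$ is at most $w_k^2\eta_{t,k}/(4\alpha a)$. Its sum over $t$ and $k$ is at most $nT/(4\alpha)$.

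For equality, give $n$ non-reserve clients $(\tau,\eta)=(0,2\alpha a)$ during the first $T/(2\alpha)$ epochs. Set all other inputs to $(1,0)$. Selecting these clients throughout is feasible, and saves $nT/(2\alpha)$ relative to latency $nT$. The per-epoch optimum can use each only with share $1/2$, and saves $nT/(4\alpha)$. □

Thus even zero dynamic regret in the sense of [1] guarantees only the constant $1/(4\alpha)$ against the best fixed selection. The optimal constant decays exponentially in $\alpha$.

### 5.2 The Price of a Quorum

We now drop Assumption R.

**Theorem 3.** Let $d\ge1$, $M=n+d$ and $a<1/(d+1)$, and let $T$ be a multiple of $d+1$. For every randomized algorithm, even with 1-lookahead, some input with $\mathcal W\ne\emptyset$ gives
$$\max_k\mathbb Ey_k\ge\Big(\frac n{n+d}+\frac d{d+1}\Big)Q .$$

*Proof.* In the first $T/(d+1)$ epochs, give every client $\eta=(d+1)a$. The total load is then $nQ$. Let $A$ contain the $d+1$ clients with the largest expected loads. Their average expected load is at least $nQ/(n+d)$.

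In the remaining epochs, keep $\eta=(d+1)a$ on $A$ and set $\eta=0$ elsewhere. Only $n-1$ clients lie outside $A$, so every selection meets $A$. The total load on $A$ therefore grows by at least $dQ$, which proves the bound.

Finally, the selection with weight $1/(d+1)$ on $A$ and weight $1$ elsewhere belongs to $\mathcal W$. □

The upper bound needs two lemmas.

**Lemma 2.** Let $n\ge4$. Suppose some $w\in\mathcal X$ has $w_k\sum_tr_{t,k}<1$ for all $k$. Then Algorithm 2 never fails, and $\sum_tr_{t,k}z_{t,k}\le\alpha_n$ for all $k$.

*Proof.* See Appendix B. □

**Lemma 3.** Let $\Delta=\sqrt{2T\ln(2M)}$. Consider any rule that chooses $z_t\in\mathcal X$ after seeing vectors $\hat\eta_1,\dots,\hat\eta_t\in[0,1]^M$. Before seeing $\eta_t$, one can choose $\hat\eta_t$ and $\tilde x_t\in\mathcal X$ so that, for every $k$,
$$\sum_t(\eta_{t,k}\tilde x_{t,k}-\hat\eta_{t,k}z_{t,k})\le\Delta,\qquad\sum_t(\hat\eta_{t,k}-\eta_{t,k})\le\Delta .$$

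*Proof.* We follow the saddle-point idea of [11]. Regard the $2M$ displayed summands as the gains of $2M$ experts. They lie in $[-1,1]$. Exponential weights guarantees that every expert's total gain is at most the total weighted gain plus $\Delta$ [14, Theorem 2.2].

Let $(\mu_t,\nu_t)$ be the weights on the two groups of experts. Choose $(\tilde x_t,\hat\eta_t)$ to be a saddle point of the bilinear game
$$U_t(x,r)=\sum_k(\mu_{t,k}x_k-\nu_{t,k})\,r_k,$$
where $x\in\mathcal X$ minimizes and $r\in[0,1]^M$ maximizes. Then
$$U_t(\tilde x_t,\eta_t)\le U_t(\tilde x_t,\hat\eta_t)\le U_t(z_t,\hat\eta_t).$$
The weighted gain in epoch $t$ equals $U_t(\tilde x_t,\eta_t)-U_t(z_t,\hat\eta_t)$, so it is at most zero. □

**Theorem 4.** Let $M>n\ge4$. There is an algorithm without lookahead such that, on every input with $\mathcal W\ne\emptyset$,
$$\max_k\mathbb Ey_k\le\frac{2\sqrt n}{\sqrt n+1}\,Q+5\sqrt{2T\ln(2M)} .$$

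*Proof.* Apply Lemma 3 to Algorithm 2 run on $r_t=\hat\eta_t/(Q+2\Delta)$. Any $w\in\mathcal W$ has $w_k\sum_t\hat\eta_{t,k}\le Q+\Delta$, so Lemma 2 applies. Hence $\mathbb Ey_k\le\alpha_n(Q+2\Delta)+\Delta\le\alpha_nQ+5\Delta$. □

**Corollary 2.** Let $\alpha^*(n)$ be the infimum of the factors $\alpha$ such that, for every $M$ and $a$, some algorithm guarantees $Fit_\alpha=o(T)$ on all inputs with $\mathcal W\neq\emptyset$. For $n\ge4$,
$$\alpha_n-n^{-3/2}\le\alpha^*(n)\le\alpha_n,$$
and $\alpha^*(n)=\alpha_n$ if $n$ is a perfect square.

*Proof.* Theorem 4 gives the upper bound. The factor in Theorem 3 equals
$$1+\frac{n-1}{(\sqrt n+1)^2+(d-\sqrt n)^2/d},$$
while $\alpha_n=1+(n-1)/(\sqrt n+1)^2$. Take $d=\lceil\sqrt n\rceil$. The two agree for square $n$. In general they differ by at most $(n-1)n^{-1/2}/(\sqrt n+1)^4\le n^{-3/2}$. □

**Corollary 3.** Let $n\ge4$ and $\alpha\ge\alpha_n+1/2$. On all inputs with $\mathcal W\ne\emptyset$, one algorithm without lookahead has
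$$Fit_\alpha=O(\sqrt T),\qquad Reg\le\varepsilon(\alpha-\alpha_n)\,nT+O(\sqrt T).$$
In this range, the optimal constant $c$ of Corollary 1 is therefore $\Theta(e^{-4\alpha})$ even without Assumption R.

*Proof.* Add $n$ virtual reserve clients with latency $1$, and run Algorithm 1 with factor $\alpha-\alpha_n$. Let $x'_t$ be its selection restricted to the real clients. Let $x''_t$ be the fractional selection of Theorem 4.

The vector $[x''_t-x'_t]^+$ has total mass at least $n-\sum_kx'_{t,k}$. Adding a suitable fraction of it to $x'_t$ gives a point of $\mathcal X$ that is at most $x'_t+x''_t$ in each coordinate. The loads are therefore at most $\alpha Q+5\Delta$. Replacing virtual clients by real ones does not increase latency, so Theorem 1 bounds the regret.

The last claim follows from Theorem 2 and $\varepsilon(\alpha-\alpha_n)\le e^8\varepsilon(\alpha)$. □

## 6 PERFORMANCE EVALUATION

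Table 2 evaluates the formulas of Proposition 1 and Corollary 1. Its entries are worst-case values, not experimental measurements.

**Table 2: Asymptotic worst-case $Reg/(nT)$ under Assumption R**

| $\alpha$ | Per-epoch optimum | Algorithm 1 (optimal) |
|---|---|---|
| 1 | 25% | 11.92% |
| 1.5 | 16.67% | 1.80% |
| 2 | 12.5% | 0.25% |
| 3 | 8.33% | 0.0045% |

Without reserve clients, quorums of $4$, $9$ and $100$ need relaxation factors of exactly $4/3$, $3/2$ and $20/11$.

## 7 CONCLUSION

For the linear core of FedL's problem, we determined how far the benchmark can be strengthened from per-epoch feasibility to fixed selections that are feasible on average. With reserve clients, the optimal regret per seat and epoch is $1/(1+e^{4\alpha-2})$ for $\alpha\ge1/2$. Without them, a square quorum $n\ge4$ requires exactly the factor $2\sqrt n/(\sqrt n+1)$. One epoch of lookahead improves neither constant. We have not determined the corresponding constants when the iteration count varies, when the global-loss constraint is active, or when an epoch is charged for its slowest client.

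## REFERENCES

[1] L. Su, R. Zhou, N. Wang, G. Fang, and Z. Li. 2022. An online learning approach for client selection in federated edge learning under budget constraint. In *ICPP*.

[2] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu. 2009. Online learning with sample path constraints. *JMLR* 10.

[3] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins. 2019. Adversarial bandits with knapsacks. In *FOCS*.

[4] T. Kesselheim and S. Singla. 2020. Online learning with vector costs and bandits with knapsacks. In *COLT*. arXiv:2010.07346.

[5] D. Sarkar, S. Mukhopadhyay, and A. Sinha. 2025. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv:2508.16992.

[6] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos. 2019. Cautious regret minimization: Online optimization with long-term budget constraints. In *ICML*.

[7] F. E. Stradi et al. 2025. No-regret learning under adversarial resource constraints: A spending plan is all you need! Preprint.

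[8] E. Even-Dar, R. Kleinberg, S. Mannor, and Y. Mansour. 2009. Online learning for global cost functions. In *COLT*.

[9] Y. Liu, K. Hatano, and E. Takimoto. 2020. Improved algorithms for online load balancing. arXiv:2007.07515.

[10] M. Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.

[11] A. Bernstein and N. Shimkin. 2013. Response-based approachability and its application to generalized no-regret algorithms. arXiv:1312.7658.

[12] R. M. Karp, U. V. Vazirani, and V. V. Vazirani. 1990. An optimal algorithm for on-line bipartite matching. In *STOC*.

[13] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. 2006. Dependent rounding and its applications to approximation algorithms. *J. ACM* 53(3).

[14] N. Cesa-Bianchi and G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

## Appendix A

**Proof of Theorem 2.**

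*Parameters.* Let $m_0=e^{1-2\alpha}\le1$, so that $\varepsilon(1+m_0^{-2})=1$. For $j=1,\dots,K$, put
$$m_j=\max\{j/K,m_0\},\qquad t_j=\lfloor\varepsilon T(1+m_j^{-2})\rfloor .$$
Then $T\ge t_1\ge\dots\ge t_K$. Set
$$b=\frac n{\sum_{j=1}^Km_j}\le\frac{2n}K\le1,\qquad a=\varepsilon b,\qquad N_t=|\{j:t_j\ge t\}| .$$

*The input.* The $K$ non-reserve clients start out *active*. Before epoch $t$, permanently deactivate the active clients with the smallest expected loads, until $N_t$ remain. In epoch $t$, active clients have $(\tau,\eta)=(0,N_t/(2K))$. All other clients, including the reserve, have $(1,0)$.

Expected loads before epoch $t$ depend only on earlier inputs, even with 1-lookahead. The construction therefore defines one fixed input, which changes at most $K$ times. Number the clients so that client $j$ is active exactly in epochs $1,\dots,t_j$.

*The algorithm's latency.* Let $Z_t$ be the expected number of active clients selected in epoch $t$, and let $Z=\sum_tZ_t$. The expected latency is $nT-Z$.

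Each epoch $t\le t_1$ raises the average expected load of the active clients by $Z_t/(2K)$. Deactivations before epoch $t_1$ ends do not lower this average, and $Z_t=0$ afterwards. Some client thus has expected load at least $Z/(2K)$, so
$$Z\le2K(\alpha aT+Fit_\alpha).\tag{3}$$

*A feasible fixed selection.* Let $w_j=bm_j$, with zero weight on the reserve. Then $w\in\mathcal X$. A right Riemann sum of a nonincreasing function is at most its integral, so
$$\sum_t\eta_{t,j}=\frac1{2K}\sum_{i=1}^K\min\{t_i,t_j\}\le\frac{\varepsilon T}2\Big(1+\int_0^1\frac{dv}{\max\{v,m_j\}^2}\Big)=\frac{\varepsilon T}{m_j}.$$
Hence $w_j\sum_t\eta_{t,j}\le\varepsilon bT=Q$, and $w\in\mathcal W$.

*Its latency.* The latency of $w$ is $nT-\sum_jw_jt_j$. Comparing another monotone sum with its integral,
$$\sum_{j=1}^K\frac1{m_j}\ge K\int_0^1\frac{dv}{\max\{v,m_0\}}-\frac1{m_0}=2\alpha K-\frac1{m_0}.$$
Consequently,
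$$\sum_jw_jt_j\ge\varepsilon bT\sum_{j=1}^K\Big(m_j+\frac1{m_j}\Big)-n\ge\varepsilon nT+2K\alpha aT-\frac{\varepsilon bT}{m_0}-n.\tag{4}$$

Since $\varepsilon/m_0=m_0/(1+m_0^2)\le1/2$, we have $\varepsilon bT/m_0\le nT/K$. Substituting (3) and (4) into $Reg\ge\sum_jw_jt_j-Z$ completes the proof. □

## Appendix B

Put $\delta=\alpha_n-1=p-q$, and note that $\kappa=q^3/p$. For $n\ge4$, we have $\alpha_n\ge4/3$ and $\gamma\le2/9$, so
$$1-\gamma\ge1/\alpha_n.\tag{5}$$

**Lemma 4.** For $n\ge4$ and $u,v\in(0,1]$,
$$\kappa\,\frac{(1-u)(1-v)}{uv}+1-\gamma\ge\frac1{u+v+\delta}.$$

*Proof.* If $u+v\ge1$, the right side is at most $1/\alpha_n$, and (5) applies. Otherwise write $u+v=2m<1$. Then
$$\frac{(1-u)(1-v)}{uv}=1+\frac{1-2m}{uv}\ge\frac{(1-m)^2}{m^2}.$$
We also have the identities
$$\kappa\frac{(1-m)^2}{m^2}-\gamma=-\frac{q(m-q)(q+\delta m)}{pm^2},\qquad1-\frac1{2m+\delta}=\frac{2(m-q)}{2m+\delta}.$$
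Their sum is
$$\frac{(m-q)^2\,\big(2(p-q\delta)m+q\delta\big)}{pm^2(2m+\delta)}\ge0.\qquad□$$

**Proof of Lemma 2.**

*Loads before a failure.* While the clock runs, a light client has $Y_k\le L_k\le1$. A heavy client has $r_kz_k\le\sigma_k\lambda$, so it gains at most $R_k$ more load before the clock stops. Step 2 uses only clients with $Y_k<\alpha_n$. Thus $Y_k\le\alpha_n$ up to any failure, and it suffices to exclude failure.

Suppose that failure occurs at time $s^*$. Write $L_k=L_k(s^*)$, and call $k$ *exhausted* if $Y_k(s^*)=\alpha_n$. Define the *service* of client $k$ as $B_k=\int z_k\,d\omega$. Since the clock has reached $H$,
$$\sum_kB_k=nH=n-(n-1)\gamma.\tag{6}$$

We will prove the following two bounds, with the convention $1/0=\infty$:
$$B_k\ge1/L_k\quad\text{for every exhausted }k,\tag{7}$$
$$B_k\ge\min\{1,1/L_k\}-\gamma\quad\text{for every }k.\tag{8}$$
By the hypothesis on $w$, they give $B_k>w_k$ for exhausted clients and $B_k\ge w_k-\gamma$ for the others. At most $n-1$ clients are not exhausted, and at least one is exhausted. So $\sum_kB_k>n-(n-1)\gamma$, contradicting (6).

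Fix a client and drop the index $k$ where no confusion arises.

*The light period.* While the client is light, $(1-z)\lambda\le\kappa r$. Its service during this period therefore falls short of the elapsed clock time by at most $\kappa$.

If the client does not turn heavy before the clock stops, then $B\ge H-\kappa=1-\gamma$. This gives (8). It also gives (7), by (5), because an exhausted client has $L\ge\alpha_n$.

Now suppose it turns heavy at $\omega_k<H$. On its light period, $r\,ds$ is a probability measure, and $z<1$ wherever $r>0$. Let $u=\int(1-z)r\,ds\in(0,1]$, integrated over this period. Its load on turning heavy is $1-u$, so $R=\delta+u$.

Wherever $r>0$ and $z>0$ in this period, we have $\lambda=\kappa r/(1-z)$. By Jensen's inequality, the service $B^0$ earned while light satisfies
$$B^0\ge\kappa\int\frac z{1-z}\,r\,ds\ge\kappa\,\frac{1-u}u .$$
Moreover, $\omega_k\le B^0+\kappa$, so $H-\omega_k\ge1-\gamma-B^0$.

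*The heavy period.* Let $v\in(0,1]$ be the average of $z$ with respect to $d\omega$ over the heavy period. Then
$$B=B^0+(H-\omega_k)v\ \ge\ F(v):=\kappa\,\frac{(1-u)(1-v)}u+(1-\gamma)v .$$
Lemma 4 gives
$$F(v')\ge\frac1{1+R/v'}\qquad\text{for all }v'\in(0,1].\tag{9}$$

*Proof of (7).* An exhausted client gains load exactly $R$ between turning heavy and $s^*$. Integrating over that interval,
$$L=1+R+\int(1-z)r\,ds .$$
Whenever $\lambda>0$, the rule for heavy clients gives $(1-z)r=\sigma\lambda(1/z-1)$. Since $\sigma(H-\omega_k)=R$, Jensen's inequality bounds the integral below by $R(1/v-1)$. Hence $L\ge1+R/v$, and (9) yields (7).

*Proof of (8).* Define
$$\chi(z)=\begin{cases}1/z,&0<z\le1/2,\\ 4(1-z),&1/2\le z\le1.\end{cases}$$
This function is convex, is at most $1/z$, and vanishes at $1$. The rule for heavy clients therefore gives $r\ge\sigma\lambda\chi(z)$ whenever $\lambda>0$. By Jensen's inequality, $L\ge1+R\chi(v)$.

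If $v\le1/2$, then (9) gives $B\ge1/L$. For $v\in[1/2,1]$, it suffices to show
$$F(v)\ge\frac1{1+4R(1-v)}-\gamma .$$
The left side is affine in $v$ and the right side is convex. The inequality holds at $v=1/2$ by (9), and with equality at $v=1$. It therefore holds on the whole interval, which proves (8) and the lemma. □
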